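\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dsys}{\mathcal{D}_{system}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Deadlock Enumeration for Multi-Robot Systems\\ with Fixed Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robots that avoid collisions using control barrier functions (CBFs) can stall in a force equilibrium before reaching their goals. Grover, Liu and Sycara bounded the number of contact graphs admissible in such a deadlock, without reference to the goals. We ask how many remain once the goals are fixed, and how small that number can be made by choosing the goals, centralizing the controller and assigning priorities. For $N$ robots in obstacle-free space, we prove that for all goals and all positive priorities, the centralized controller stalls on at least $(N-1)!$ different labeled spanning trees of contacts, with every contact carrying force. For almost all goals, no robot is at its goal in these states. The bound is sharp: for suitably spread collinear goals there are exactly $N!$ equilibria, one for each permutation. Cycles correspond to clusters of touching robots, and derangements to deadlocks of the whole team. For the decentralized controller, we show that system deadlock exists for every $N\ge2$ and all distinct goals. In the plane and for large $N$, it has between $1.3^N N!$ and $27.3^N N!$ contact graphs, whatever the goals. These counts include unstable equilibria.

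\medskip\noindent\textbf{Keywords:} Collision Avoidance, Deadlock, Graph Enumeration
\end{abstract}

\section{Introduction}

A common way to keep a team of robots safe is to pass their goal-seeking controls through a quadratic program (QP) built from control barrier functions \cite{borrmann,wang}. The filtered team may then stop short of its goals. Grover, Liu and Sycara \cite{grover} showed that such a \emph{deadlock} is a balance between attraction to the goals and repulsion from touching neighbors. They measured its complexity by the number of possible contact graphs, for which they gave the lower bound $\frac12(N+1)(N-1)!$, for $N\ge3$, and the upper bound $2^{\binom N2}$.

Their criteria for admitting a graph do not involve the goals. A team, however, has one set of goals, and a graph that can be balanced for some goals need not be balanced for these. Moreover, each robot in \cite{grover} solves its own QP, so two touching robots may push on each other with different forces. A single QP for the whole team makes these forces equal and opposite, which is a much stronger requirement. One might therefore hope that a centralized controller with well chosen goals and priorities has few deadlocks. This leads to three questions:
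\begin{enumerate}
\item How many contact graphs must stall the centralized controller, whatever the goals and priorities?
\item Are there goals that attain this minimum, and what are their deadlocks?
\item For fixed goals, how many contact graphs stall the decentralized controller?
\end{enumerate}

Section~\ref{sec:review} recalls both controllers and their force equilibria, in a workspace without obstacles. In Section~\ref{sec:lower} we prove that at least $(N-1)!$ spanning trees always stall the centralized controller. The idea is to tie the robots together along a tree and \emph{maximize} their goal potential over the shapes of the tied team, ignoring collisions. A collision at the maximizer yields a linear relation between that tree and trees with larger maxima, and a dimension count shows that many trees have no collision. In Section~\ref{sec:exact} we list all equilibria for spread collinear goals and find that the bound is attained. Section~\ref{sec:dec} treats the decentralized controller. There we prove non-emptiness of the deadlock set for all distinct goals. For large planar teams we also improve both bounds of \cite{grover}, with a lower bound that holds for each fixed set of goals. Section~\ref{sec:concl} lists open questions.

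\section{Prior Work}

We draw on two lines of work, one on equilibria of safety filters and one on the combinatorics of hard spheres.

\subsection{Prior Work on Deadlock}

Pairwise barrier certificates for teams, in centralized and decentralized form, were developed in \cite{borrmann,wang}, and deadlock is discussed in \cite{wang}. The force equilibrium, the system deadlock set and the enumeration problem come from \cite{grover}. That paper establishes non-emptiness for two robots and for three robots with symmetric goals, and it reports an extension to three arbitrary goals. Its journal successor \cite{grover2} treats single integrators and shows that symmetric initial conditions drive two or three robots into deadlock. Jankovic, Santillo and Wang \cite{jankovic} compare centralized and decentralized policies and relate their liveness to the instability of equilibria. The location and stability of undesired equilibria of general CBF controllers are studied in \cite{reis,tan,mousavi}.

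\subsection{Prior Work on Hard-Sphere Configurations}

The number $(N-1)!$ is the top Betti number of the space of $N$ distinct points in the plane \cite{arnold}. Baryshnikov, Bubenik and Kahle \cite{bbk} developed a Morse theory for hard spheres in a container, in which balanced stress graphs are the critical points. The same number appears in the volume $(N-1)!\,(2\pi)^{N-1}$ of the space of planar branched polymers \cite{brydges,kenyon}, which M\'esz\'aros and Postnikov \cite{meszaros} connected with broken circuits and the Orlik--Solomon algebra. Our Lemma~\ref{lem:algebra} is a standard commutative version of the relations in that algebra \cite{arnold,orlik}. For robots confined to a line, counting equilibria amounts to counting projections onto polyhedra. Such counts go back to Spitzer's cyclic shift lemma \cite{spitzer} and are known for general hyperplane arrangements \cite{drton,kabluchko}.

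These results suggest the value $(N-1)!$. Morse inequalities, however, require nondegeneracy, and they count critical points without separating their contact graphs. Our bound counts distinct graphs, holds for all goals and is attained. We are not aware of an earlier sharp count of deadlocks for fixed goals and general $N$.

\section{Force Equilibrium under CBFs: Review}\label{sec:review}

Consider $N\ge2$ robots with positions $p_i\in\R^d$, $d\ge2$, and dynamics $\dot p_i=v_i$, $\dot v_i=u_i$. A \emph{task} is a list of goals $g=(g_1,\dots,g_N)$. The prescribed control is $\hat u_i=-k_p(p_i-g_i)-k_vv_i$ with $k_p,k_v>0$, and each component of $u_i$ is bounded in absolute value by $\alpha_i>0$. Write $\Delta p_{ij}=p_i-p_j$ and fix a safety margin $D_s>0$. A configuration $p$ is \emph{safe} if $\norm{\Delta p_{ij}}\ge D_s$ for all $i\ne j$. Its \emph{contact graph} $G(p)$ has vertices $1,\dots,N$ and an edge $ij$ whenever equality holds. All graphs in this paper are labeled.

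The \emph{centralized} controller with priorities $c_1,\dots,c_N>0$ solves
\begin{equation}\label{eq:cqp}
\min_{u}\ \sum_i c_i\norm{u_i-\hat u_i}^2
\quad\text{subject to}\quad -\Delta p_{ij}^T(u_i-u_j)\le b_{ij}\quad(i<j),
\end{equation}
and under the \emph{decentralized} controller robot $i$ solves
\begin{equation}\label{eq:dqp}
\min_{u_i}\ \norm{u_i-\hat u_i}^2
\quad\text{subject to}\quad -\Delta p_{ij}^Tu_i\le \frac{\alpha_i}{\alpha_i+\alpha_j}\,b_{ij}\quad(j\ne i).
\end{equation}
Both programs also include the input bounds. We need $b_{ij}$ only for robots at rest, where, as in \cite{grover}, its velocity terms are taken to be zero:
\[
b_{ij}=\norm{\Delta p_{ij}}\big(2(\alpha_i+\alpha_j)(\norm{\Delta p_{ij}}-D_s)\big)^{3/2}.
\]
Our counts use only that this is zero for touching pairs and positive for pairs farther apart. They therefore apply also to the single-integrator model of \cite{grover2}.

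Suppose that the team is at rest at a safe configuration $p$. Then $u=0$ is feasible, and its active constraints are the edges of $G(p)$. By the KKT conditions, \eqref{eq:cqp} returns $u=0$ if and only if there are multipliers $w_{ij}=w_{ji}\ge0$ with
\begin{equation}\label{eq:cbal}
c_i(g_i-p_i)=\sum_{j:\,ij\in G(p)}w_{ij}(p_j-p_i)\qquad\text{for all }i.
\end{equation}
Likewise, all the programs \eqref{eq:dqp} return zero if and only if there are $\lambda_{ij}\ge0$, not necessarily symmetric, with
\begin{equation}\label{eq:dbal}
g_i-p_i=\sum_{j:\,ij\in G(p)}\lambda_{ij}(p_j-p_i)\qquad\text{for all }i.
\end{equation}
Since velocities vanish in all the states we count, we record only positions.

\begin{definition}[following \cite{grover}]
The \emph{system deadlock set} $\Dsys(g)$ consists of the safe configurations with $p_i\ne g_i$ for all $i$ at which \eqref{eq:dbal} has a solution with all $\lambda_{ij}>0$.
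\end{definition}

\begin{definition}
An \emph{equilibrium} is a safe configuration at which \eqref{eq:cbal} has a solution $w\ge0$. An equilibrium at which all $w_{ij}$ can be chosen positive is a \emph{jam} if $G(p)$ is connected, and a \emph{centralized system deadlock} if $p_i\ne g_i$ for all $i$. A \emph{tree jam} is a jam whose contact graph is a tree.
\end{definition}

Taking $\lambda_{ij}=w_{ij}/c_i$ shows that every centralized system deadlock lies in $\Dsys(g)$.

\section{Analysis of $N$ Robot Jams}\label{sec:lower}

Our main result is the following.

\begin{theorem}[Lower Bound for Every Task]\label{thm:main}
For every task and all positive priorities, at least $(N-1)!$ different trees on $\{1,\dots,N\}$ are contact graphs of jams.
\end{theorem}

For the goal potential $V(p)=\frac12\sum_ic_i\norm{p_i-g_i}^2$ and a contact graph $T$, equation \eqref{eq:cbal} reads
\begin{equation}\label{eq:vbal}
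\nabla_iV(p)=\sum_{j:\,ij\in T}w_{ij}(p_i-p_j)\qquad\text{for all }i.
\end{equation}
The proof uses only that $V$ is continuously differentiable, strictly convex and tends to infinity with $\norm p$. The theorem therefore holds for any such potential, with \eqref{eq:vbal} in place of \eqref{eq:cbal}.

\subsection{Tethered Teams}

Call $p$ \emph{centered} if $\sum_i\nabla_iV(p)=0$, that is, if $p$ minimizes $V$ among its translates. Every configuration has exactly one centered translate. For a spanning tree $T$, define
\[
K_T=\{p\text{ centered}:\ \norm{\Delta p_{ij}}\le D_s\text{ for all }ij\in T\},
\qquad M(T)=\max_{p\in K_T}V(p).
\]
The edges of $T$ act as tethers, and collisions are allowed. The set $K_T$ is non-empty and closed. For $p\in K_T$, the value $V(p)$ is at most the value at the translate with $p_1=0$, and these translates form a bounded set. Hence $V$ is bounded on $K_T$, so $K_T$ is compact and the maximum exists.

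\begin{lemma}[Taut Tethers]\label{lem:taut}
If $p$ maximizes $V$ on $K_T$, then $\norm{\Delta p_{ij}}=D_s$ for all $ij\in T$, and \eqref{eq:vbal} holds with multipliers $w_{ij}=w_{ji}>0$.
\end{lemma}

\begin{proof}
Fix $ij\in T$, and let $S$ be the component of $T-ij$ containing $i$. Put $x=p_i-p_j$ and $\eta_{ij}=\sum_{k\in S}\nabla_kV(p)$. Since $p$ is centered, $\eta_{ji}=-\eta_{ij}$.

Take any $y\ne x$ with $\norm y\le D_s$. Shift the robots of $S$ by $y-x$, and then translate the whole team to center it. The result is a point $q\in K_T$ different from $p$. Maximality and strict convexity give
\[
0\ \ge\ V(q)-V(p)\ >\ \nabla V(p)^T(q-p)\ =\ \eta_{ij}^T(y-x),
\]
where the common translation drops out because $p$ is centered. Thus $x$ is the unique maximizer of $y\mapsto\eta_{ij}^Ty$ on the ball of radius $D_s$. It follows that $\eta_{ij}\neq0$, that $\norm x=D_s$, and that $\eta_{ij}=w_{ij}(p_i-p_j)$ with $w_{ij}=\norm{\eta_{ij}}/D_s=w_{ji}$.

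The branches of $T$ at a vertex $i$ partition the other robots. Hence
\[
\nabla_iV(p)=-\sum_{j:\,ij\in T}\eta_{ji}=\sum_{j:\,ij\in T}w_{ij}(p_i-p_j).\qedhere
\]
\end{proof}

Call $T$ \emph{good} if every maximizer of $V$ on $K_T$ satisfies $\norm{\Delta p_{ij}}>D_s$ for all pairs $ij\notin T$. By Lemma~\ref{lem:taut}, each maximizer for a good tree is a jam whose contact graph is exactly $T$. It remains to count the good trees.

\subsection{Edge Exchange}

\begin{lemma}[Collisions Raise the Maximum]\label{lem:exchange}
If $T$ is not good, there is a pair $e\notin T$ such that
\[
M(T+e-f)>M(T)
\]
for every edge $f\ne e$ on the unique cycle of $T+e$.
\end{lemma}

\begin{proof}
Choose a maximizer $p$ that violates the definition of a good tree. Let $e$ be a pair outside $T$ of least length in $p$, so that its length is at most $D_s$. Let $C$ be the cycle of $T+e$, take $f\in C\setminus\{e\}$, and put $T'=T+e-f$. Then $p\in K_{T'}$, so $M(T')\ge M(T)$.

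Suppose that equality holds. Then $p$ is also a maximizer for $T'$. By Lemma~\ref{lem:taut}, $e$ has length exactly $D_s$, so $p$ is safe by the choice of $e$. Subtracting the equations \eqref{eq:vbal} for $T$ and $T'$ gives symmetric numbers $s_{ij}$, supported on $T+e$, with $s_e\ne0$ and
\begin{equation}\label{eq:self}
\sum_js_{ij}(p_j-p_i)=0\qquad\text{for all }i.
\end{equation}
The graph of edges with $s_{ij}\ne0$ is non-empty, and by \eqref{eq:self} it has no vertex of degree one. Its edges are therefore exactly those of $C$.

Choose a vertex $i$ of $C$ whose position is an extreme point of the convex hull of the positions on $C$. Let $j\ne k$ be its two neighbors on $C$. The vectors $p_j-p_i$ and $p_k-p_i$ both have length $D_s$, and they are parallel by \eqref{eq:self}. They are not opposite, since $p_i$ is extreme. Hence $p_j=p_k$, which contradicts safety.
\end{proof}

\subsection{Counting the Good Trees}

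To a spanning tree $T$ associate the rational function
\[
R_T=\prod_{ij\in T,\ i<j}\frac1{x_i-x_j}
\]
in formal variables $x_1,\dots,x_N$. The following facts are classical \cite{arnold,orlik}, and we include their short proofs.

\begin{lemma}\label{lem:algebra}
\begin{enumerate}
\item[(a)] If $e\notin T$ and $C$ is the cycle of $T+e$, then $R_T$ is a linear combination, with coefficients $\pm1$, of the functions $R_{T+e-f}$ with $f\in C\setminus\{e\}$.
\item[(b)] The real span of all the $R_T$ has dimension at least $(N-1)!$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The differences $x_i-x_j$ taken in order around $C$ sum to zero. Dividing this identity by the product of the differences over all edges of $T+e$ gives $\sum_{f\in C}\pm R_{T+e-f}=0$. The term with $f=e$ is $\pm R_T$.

(b) Join each $k\ge2$ to some $\pi(k)<k$. The $(N-1)!$ choices of $\pi$ give trees with functions $\prod_{k=2}^N(x_{\pi(k)}-x_k)^{-1}$. Suppose that a linear combination of these vanishes. Multiply it by $x_j-x_N$ and set $x_N=x_j$. Only the terms with $\pi(N)=j$ survive, and they form a vanishing combination of the same kind for $N-1$. By induction, all coefficients are zero.
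\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E$ be the span of the functions $R_T$ of the good trees. Suppose that some $R_T$ lies outside $E$, and choose such a tree with $M(T)$ as large as possible. This tree is not good. By Lemmas~\ref{lem:exchange} and~\ref{lem:algebra}(a), $R_T$ is a combination of functions $R_{T'}$ with $M(T')>M(T)$. These all lie in $E$, which is a contradiction. So $E$ contains every $R_T$, and by Lemma~\ref{lem:algebra}(b) there are at least $(N-1)!$ good trees.
\end{proof}

\subsection{Characteristics of Tree Jams}

We return to the quadratic potential. A leaf of a tree jam is never at its goal, but an inner robot can be wedged exactly on its goal. This happens to the middle robot when three robots with equal priorities stand in reverse order on a line of equally spaced goals. Such coincidences are exceptional.

\begin{theorem}[Tree Jams are Generically System Deadlocks]\label{thm:generic}
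Fix the priorities. For every task outside a set of Lebesgue measure zero, every tree jam is a centralized system deadlock.
\end{theorem}

\begin{proof}
Fix a tree $T$ and a robot $i$. The pairs $(p,w)$ with $\norm{\Delta p_{jk}}=D_s$ and $w_{jk}>0$ for $jk\in T$ form a smooth manifold of dimension $d+(d-1)(N-1)+(N-1)=dN$. Equation \eqref{eq:vbal} expresses the task $g\in\R^{dN}$ as a smooth function of $(p,w)$. The condition $p_i=g_i$ says that $\sum_jw_{ij}(p_j-p_i)=0$. Choose one edge at $i$. Once $p$ and the other multipliers are fixed, at most one value of the multiplier of this edge meets the condition. The condition thus defines a null set of pairs $(p,w)$. Its image under a smooth map between manifolds of equal dimension is null. Take the union over all $T$ and $i$.
\end{proof}

Tree jams can also be approached from states in which no robots touch. We prove this for the single-integrator model of \cite{grover2}. There $\dot p_i=u_i$, $\hat u_i=-k_p(p_i-g_i)$ and $b_{ij}=\gamma h_{ij}/2$, where $h_{ij}=\norm{\Delta p_{ij}}^2-D_s^2$ and $\gamma>0$. The constraints of \eqref{eq:cqp} then read $\dot h_{ij}\ge-\gamma h_{ij}$.

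\begin{theorem}[Tree Jams are Limits of Trajectories]\label{thm:reach}
For single integrators under the centralized controller, every tree jam $p^*$ is the limit of a trajectory that starts with all distances greater than $D_s$.
\end{theorem}

\begin{proof}
Let $T=G(p^*)$ and $H=(h_{ij})_{ij\in T}$. The derivative $DH(p^*)$ is onto, since a dependence among its rows would be a non-zero solution of \eqref{eq:self} supported on a forest. Solve \eqref{eq:cqp} with the constraints of $T$ imposed as equalities and the others omitted. Near $p^*$, the solution $f(p)$ and its multipliers are smooth. At $p^*$ we have $f=0$, the multipliers are positive, and the omitted constraints are slack. The last two properties persist nearby, so $f$ is the closed-loop vector field near $p^*$.

Differentiating $DH\,f=-\gamma H$ at $p^*$ gives $DH(p^*)J=-\gamma\,DH(p^*)$, where $J=Df(p^*)$. Hence $DH(p^*)$ vanishes on the generalized eigenspaces of $J$ for eigenvalues other than $-\gamma$. It therefore maps the stable subspace of $J$ onto $\R^{N-1}$. The restriction of $H$ to the local stable manifold is thus a submersion at $p^*$, and this manifold has points arbitrarily close to $p^*$ at which every component of $H$ is positive.
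\end{proof}

This does not say that tree jams attract open sets of initial states, and we make no such claim.

\section{Exact Enumeration for Spread Goals}\label{sec:exact}

We now show that Theorem~\ref{thm:main} cannot be improved. For a non-empty set $S$ of robots, write $c(S)=\sum_{i\in S}c_i$, and let $\bar g(S)$ and $\bar p(S)$ be the means of their goals and positions, weighted by the priorities.

\begin{definition}
A task is \emph{spread}, for given priorities, if $\norm{\bar g(S)-\bar g(S')}\ge2ND_s$ for all disjoint non-empty sets $S$ and $S'$.
\end{definition}

Each difference $\bar g(S)-\bar g(S')$ is a non-zero linear function of the goals. So almost every task, and almost every task on a given line, becomes spread after a sufficiently large dilation. Let $\delta_N=N!\sum_{k=0}^N(-1)^k/k!$ be the number of derangements, the permutations without fixed points.

\begin{theorem}[Equilibria and Permutations]\label{thm:exact}
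Fix positive priorities and a spread task.
\begin{enumerate}
\item[(a)] Equilibria have at least $N!$ different contact graphs, and centralized system deadlocks have at least $\delta_N$.
\item[(b)] If the goals are also collinear, the equilibria are in bijection with the permutations of the robots, and the components of the contact graph correspond to the cycles. In particular there are exactly $N!$ equilibria (including the goal configuration), exactly $\delta_N$ centralized system deadlocks and exactly $(N-1)!$ jams.
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound the force across a cut, and then prove the two parts.

\medskip\noindent\textbf{Force across a cut.}
Consider an equilibrium with multipliers $w$, extended by zero to non-touching pairs. A \emph{cluster} is a connected component $B$ of the graph of positive multipliers. Summing \eqref{eq:cbal} over $B$ gives $\bar p(B)=\bar g(B)$. Split $B$ into non-empty sets $S$ and $S'$, and put $m=c(S)c(S')/c(B)$ and $F(S)=\sum_{i\in S}c_i(g_i-p_i)$. Then
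\begin{align}
F(S)&=\sum_{i\in S,\ j\in S'}w_{ij}(p_j-p_i),\label{eq:cut1}\\
F(S)&=m\big[\bar g(S)-\bar g(S')-\big(\bar p(S)-\bar p(S')\big)\big].\label{eq:cut2}
\end{align}
The first identity is the sum of \eqref{eq:cbal} over $S$. The second uses only $\bar p(B)=\bar g(B)$, in the form $F(S')=-F(S)$. The cluster has diameter at most $(N-1)D_s$ and the task is spread, so
\begin{equation}\label{eq:big}
\norm{F(S)}\ge m(N+1)D_s.
\end{equation}
Taking $S=\{i\}$ shows that no robot in a cluster of size at least two is at its goal. A robot that forms a cluster alone is at its goal.

\medskip\noindent\textbf{Part (a).}
Partition the robots into blocks. Place each singleton at its goal. Place every other block $B$ in a tree jam of that subteam, for which Theorem~\ref{thm:main} offers at least $(|B|-1)!$ trees. Each robot of $B$ is within $(|B|-1)D_s$ of $\bar p(B)=\bar g(B)$. Robots of different blocks are thus at least $2ND_s-(N-2)D_s>D_s$ apart. The union is an equilibrium whose contact graph is the chosen forest.

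Since $(|B|-1)!$ is the number of cyclic orders of $B$, the sum of $\prod_B(|B|-1)!$ over all partitions is $N!$. The sum over partitions without singletons is $\delta_N$, and these partitions give centralized system deadlocks.

\medskip\noindent\textbf{Part (b): no equilibrium leaves the line.}
Put the origin on the line of the goals, take a unit vector $n$ normal to that line, and let $y_i=n^Tp_i$. On a cluster $B$, the weighted mean of the $y_i$ is zero. Suppose that their range $Y=\max_By_i-\min_By_i$ is positive. Two consecutive values then differ by at least $Y/(N-1)$. Let $S$ and $S'$ be the robots of $B$ above and below this gap, and let $W$ be the sum of the multipliers between them. By \eqref{eq:cut1} and \eqref{eq:big}, $W\ge m(N+1)$. Comparing the components of \eqref{eq:cut1} and \eqref{eq:cut2} along $n$ gives
\[
mY\ \ge\ m\,n^T\big(\bar p(S)-\bar p(S')\big)=\sum_{i\in S,\ j\in S'}w_{ij}(y_i-y_j)\ \ge\ \frac{WY}{N-1}\ >\ mY,
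\]
which is impossible. So all $y_i$ vanish. As $n$ was arbitrary, every robot lies on the line.

\medskip\noindent\textbf{Part (b): counting chains.}
Identify the line with $\R$. Each cluster $B$ is now a chain with spacing $D_s$ and mean $\bar g(B)$, so it is determined by its order from left to right. Given any order of $B$, place the chain in this way, and let $S_k$ be its first $k$ robots, for $0<k<|B|$. The balance equations for $B$ have the unique solution in which the $k$th link has multiplier $F(S_k)/D_s$. By \eqref{eq:cut2} and the spread condition, this multiplier has the sign of $\bar g(S_k)-\bar g(B\setminus S_k)$. This is also the sign of
\[
\sigma_k=\sum_{i\in S_k}\xi_i,\qquad\text{where }\xi_i=c_i\big(g_i-\bar g(B)\big).
\]
The order therefore gives a cluster exactly when all $\sigma_k$ are positive.

We finish with Spitzer's argument \cite{spitzer}. The $\xi_i$ sum to zero over $B$, but over no proper non-empty subset of $B$. So $\sigma_0=0,\sigma_1,\dots,\sigma_{|B|-1}$ are distinct. Exactly one cyclic shift of the order has all its proper partial sums positive, namely the shift that starts just after the smallest of these numbers. Thus each cyclic order of $B$ gives exactly one cluster. As in part (a), clusters on disjoint blocks never touch and can be combined freely. Equilibria therefore correspond to partitions with a cyclic order on each block, that is, to permutations. Fixed points correspond to robots at their goals, and $N$-cycles to jams.
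\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:exact} together show that for every $N\ge2$, every $d\ge2$ and all positive priorities, the minimum over tasks of the number of jams is exactly $(N-1)!$.

\section{Decentralized Deadlock}\label{sec:dec}

We turn to the set $\Dsys(g)$ studied in \cite{grover}. Priorities do not appear in its definition, so we are free to choose them. This removes the exceptional set of Theorem~\ref{thm:generic} from the existence question, as long as the goals are distinct.

\begin{theorem}[Non-Emptiness for All Distinct Goals]\label{thm:paths}
If the goals are distinct, each of the $N!/2$ paths on $\{1,\dots,N\}$ is the contact graph of a configuration in $\Dsys(g)$.
\end{theorem}

\begin{proof}
Relabel the robots so that the path $T$ is $1,2,\dots,N$. Take $c_1=\theta$ and $c_N=1-\theta$ with $0<\theta<1$, and give all other robots priority $\varepsilon\ge0$. Parametrize $K_T$ by the edge vectors of $T$, which range over a fixed product of closed balls. The centered configuration and its value of $V$ depend continuously on the edge vectors and on $\varepsilon$, including at $\varepsilon=0$.

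At $\varepsilon=0$, the value is $\frac12\theta(1-\theta)\norm{(p_1-p_N)+(g_N-g_1)}^2$. Its unique maximizer is the straight chain
\[
p_k=g_1+\big[(1-\theta)L-(k-1)D_s\big]\frac{g_N-g_1}{\norm{g_N-g_1}},
\qquad L=\norm{g_N-g_1}+(N-1)D_s.
\]
For each $k$, at most one $\theta$ gives $p_k=g_k$. Fix a $\theta$ that avoids these values. By compactness, the maximizers for $\varepsilon>0$ converge to this chain as $\varepsilon\to0$. For small $\varepsilon>0$, they therefore have no robot at its goal, and all their pairs outside $T$ are farther apart than $D_s$. Lemma~\ref{lem:taut} now gives \eqref{eq:dbal} with $\lambda_{ij}=w_{ij}/c_i>0$.
\end{proof}

In the plane there are exponentially more graphs than these. Under \eqref{eq:dbal}, a robot surrounded by its neighbors is stalled wherever its goal lies. Only the robots on the boundary of a packed team need suitable goals. The following lemma, proved in the appendix, supplies them.

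\begin{lemma}[Four Sectors]\label{lem:sectors}
For any $N$ points in the plane, there are two lines meeting at $60^\circ$ such that each of the four closed sectors they bound contains at least $N/6$ of the points, counted with multiplicity.
\end{lemma}

\begin{theorem}[Number of Contact Graphs]\label{thm:dec}
Let $d=2$. There is an absolute constant $N_0$ such that, for all $N\ge N_0$ and every task $g$,
\[
1.3^N\,N!\ \le\ \#\{G(p):p\in\Dsys(g)\}\ \le\ 27.3^N\,N!.
\]
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Segments joining closest pairs of a planar point set do not cross, so contact graphs are planar. Gim\'enez and Noy \cite{gimenez} proved that the number of labeled planar graphs on $N$ vertices is asymptotic to a constant times $N^{-7/2}\rho^NN!$, where $\rho\approx27.227$.

\medskip\noindent\textbf{A lattice patch with holes.}
Apply Lemma~\ref{lem:sectors} to the goals, and let $o$ be the point where the lines cross. Choose vectors $a_1,a_2$ of length $D_s$ along the two lines, at an angle of $60^\circ$. Put $r=\lceil\sqrt{6N/5}\,\rceil-1$ and consider the rhombus $P=q+[0,r]a_1+[0,r]a_2$. Its \emph{sites} are the points $q+sa_1+ta_2$ with integers $0\le s,t\le r$. Choose $q$ so that $o$ is interior to $P$ and no site is a goal.

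The sites belong to a triangular lattice of spacing $D_s$, and neighboring sites have different values of $s-t$ modulo $3$. So we can fix a set of $\ell=\lceil(r-1)^2/3\rceil$ interior sites, no two of which are neighbors. Declare any $k=(r+1)^2-N$ of these to be \emph{holes}. Exactly $N$ sites remain for the robots. We have $\ell=2N/5+O(\sqrt N)$ and $k=N/5+O(\sqrt N)$.

\medskip\noindent\textbf{Placing the robots.}
For a boundary site $z$, let $Q_z$ be the cone generated by $P-z$. It is a half-plane if $z$ lies on a side, and a sector if $z$ is a corner. Since $o$ is interior to $P$, the interior of $z+Q_z$ contains one of the four closed sectors at $o$. There are $4r$ boundary sites, and $4r\le N/6$ for large $N$. We can thus assign distinct robots to them so that the robot at $z$ has its goal in the interior of $z+Q_z$. Fix this assignment, independently of the holes. Place the other $N-4r$ robots on the remaining sites in any order.

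Each such configuration lies in $\Dsys(g)$, as we now check. It is safe, and no robot is at its goal. At a corner $z$, the directions to the two boundary neighbors generate $Q_z$. A site $z$ on a side has two neighbors along that side and two further neighbors in $P$. The latter are adjacent, so they are not both holes, and again the contact directions generate $Q_z$. At an interior site, no two consecutive neighbors are holes, so the contact directions generate the whole plane as a cone. In all cases $g_i-p_i$ is interior to the cone generated by the contact directions of robot $i$. An interior point of a finitely generated cone is a combination of all the generators with positive coefficients. This gives \eqref{eq:dbal} with all $\lambda_{ij}>0$.

\medskip\noindent\textbf{The graphs are distinct.}
We use the energy argument for spider webs \cite{connelly}. Suppose that two of these configurations, $p$ and $p'$, have the same labeled contact graph $G$. For $ij\in G$, let $\omega_{ij}$ be one plus the number of holes of $p$ adjacent to both $p_i$ and $p_j$. The six lattice directions sum to zero, and the direction to a hole is the sum of the two directions beside it. Hence $\sum_j\omega_{ij}(p_j-p_i)=0$ for every interior robot $i$. The displacement $\zeta=p'-p$ vanishes for the boundary robots, so the cross term drops out of the expansion
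\[
0=\sum_{ij\in G}\omega_{ij}\big(\norm{\Delta p'_{ij}}^2-\norm{\Delta p_{ij}}^2\big)=\sum_{ij\in G}\omega_{ij}\norm{\zeta_i-\zeta_j}^2.
\]
The graph $G$ is connected, because a lattice path through a hole can be diverted around it. Thus $\zeta=0$ and $p'=p$.

The number of graphs obtained is therefore
\[
\binom{\ell}{k}(N-4r)!\ \ge\ \binom{\ell}{k}\frac{N!}{N^{4r}}\ =\ 2^{2N/5-o(N)}\,N!.
\]
This estimate does not depend on the task, and $2^{2/5}>1.3$.
\end{proof}

For large $N$ and a spread collinear task in the plane, the decentralized controller thus has at least $1.3^NN!$ contact graphs in system deadlock, while the centralized controller has $\delta_N\approx N!/e$. On the other hand, Theorem~\ref{thm:main} and planarity show that, for every planar task, centralization reduces the number of stalling graphs by at most an exponential factor.

\section{Conclusions}\label{sec:concl}

We have counted the deadlocks of CBF controllers for fixed goals in obstacle-free space. The centralized controller always has at least $(N-1)!$ tree jams with different contact graphs, and spread collinear goals attain this number. For such goals, the equilibria correspond to permutations and the system deadlocks to derangements. For large planar teams, the decentralized controller has $N!\,e^{\Theta(N)}$ contact graphs in system deadlock for every task. The factorial growth observed in \cite{grover} therefore cannot be removed by choosing goals or priorities, or by centralizing the QP.

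Three questions remain open. We do not know whether the lower bound $\delta_N$ of Theorem~\ref{thm:exact}(a) holds for almost every task without the spread condition. We have not determined the exponential rate in Theorem~\ref{thm:dec}, or how it depends on the task. Finally, it would be useful to extend the exchange argument to workspaces with obstacles.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:sectors}}

We adapt the classical argument that quarters a planar mass by rotating two halving lines \cite{courant}. First let $\nu$ be a probability measure with a positive continuous density. For each angle $\phi$, there is a unique closed half-plane $A(\phi)$ of mass $1/2$ whose inner normal has direction $\phi$, and it varies continuously with $\phi$. Put
\[
a(\phi)=\nu\big(A(\phi)\cap A(\phi+2\pi/3)\big).
\]
The two boundary lines meet at $60^\circ$. Two of their four sectors have mass $a(\phi)$, and the other two have mass $1/2-a(\phi)$.

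Write $A_j=A(2\pi j/3)=\{x:n_j^Tx\ge t_j\}$ for $j=0,1,2$, with unit normals $n_j$. These normals sum to zero. Adding $\pi$ to all three angles changes the sign of each $t_j$, so we may assume that $t_0+t_1+t_2\ge0$. Then $A_0\cap A_1\cap A_2$ has mass zero. The subsets $A_0\cap A_1$ and $A_2\cap A_0$ of $A_0$ thus have total mass at most $1/2$, so $a\le1/4$ at some angle. Also $\nu(A_0\cup A_1\cup A_2)\le1$, so the three pairwise intersections have total mass at least $1/2$, and $a\ge1/6$ at some angle. By continuity, $1/6\le a(\phi)\le1/4$ for some $\phi$. All four sectors then have mass at least $1/6$.

Apply this to the uniform measure on the $N$ points, convolved with an isotropic Gaussian whose variance tends to zero. Each halving line meets the convex hull of the points. Along a subsequence, the pairs of lines therefore converge to a pair meeting at $60^\circ$. A point outside a closed limiting sector contributes vanishing mass to the corresponding approximating sectors. Each closed limiting sector therefore contains at least $N/6$ of the points. \qed

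\end{document}
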